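# CORE Is Universal: A Characterization of Dimension-Free Communication in Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Common random reconstruction (CORE) compresses gradients by projecting them onto shared Gaussian vectors. Its cost is governed by the trace of the Hessian rather than the dimension. We prove a converse: up to a linear change of variables, a small Hessian trace is *necessary* for low communication. Fix any norm ball of models to compete with and any convex family of Hessian bounds, and let $r$ be the normalized Hessian trace in the best coordinates. At fixed relative accuracy, every randomized interactive protocol needs $\Omega(\sqrt r)$ bits per machine, while CORE needs $\tilde O(r)$. Both exponents are attained. At arbitrary accuracy, the optimal communication is polynomially equivalent to a log-determinant version of $r$. As consequences, smoothness in a norm never suffices to go below $\Omega(\sqrt d)$ bits, whatever the norm, and linear models over a normed space admit dimension-free communication exactly when the space is nearly Euclidean. The proof reads a covariance for CORE off the Fisher information of an arbitrary protocol.

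## 1 Introduction

In distributed optimization, $n$ machines hold convex functions $f_1,\dots,f_n$ on $\mathbb R^d$. They want a model as good as the best one in a norm ball $\mathcal B$:

$$
\text{find }\hat x\in\mathbb R^d\quad\text{with}\quad f(\hat x)\le\min_{x\in\mathcal B}f(x)+\epsilon,\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

A single gradient takes $d$ numbers to transmit, which makes **communication** the limiting resource for large models. Yue et al. [1] showed how to avoid this cost. In their CORE method, machines send only the inner products of their gradients with common Gaussian vectors. If $\nabla^2f\preceq A$, then about $\operatorname{tr}(A)/\|A\|$ scalars per round preserve the rate of gradient descent, however different the local functions are.

This condition is Euclidean, and the method is linear and oblivious to the data. Many other methods exploit sparsity, signs or low rank, use other norms, and adapt their messages over many rounds. It is natural to expect that they give dimension-free communication on problem classes far beyond the reach of Gaussian projections. So we ask: *for which classes is dimension-free communication possible at all?*

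We answer this for all classes specified by a ball $\mathcal B$ and a convex family of Hessian bounds. They are exactly the classes on which CORE, with a suitable covariance, is dimension-free.

### 1.1 Related Work

**Gradient compression.** Standard compressors use quantization [2], sketched sparsification [3] or low-rank approximation [4]. Matrix bounds on the Hessian sharpen the analysis of compressed and random-subspace methods [1, 5, 6]. Acharya et al. [7] obtain communication logarithmic in $d$ for several non-Euclidean linear models, provided all machines sample from one distribution. These works give sufficient conditions.

**Communication lower bounds.** The subject goes back to Tsitsiklis and Luo [8]. Later work bounds the number of rounds [9] and the bit complexity of regression, linear programming and finite-sum problems [10, 11]. These results concern particular geometries. We know of no earlier necessary and sufficient condition that covers all of them.

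**Sketching and embeddings.** The closest precedent is due to Andoni, Krauthgamer and Razenshteyn [12]: a norm whose distances can be estimated with constant communication embeds into $\ell_p$ for $p<1$. We follow their plan of turning a protocol into Hilbert-space structure and averaging over translations. Here the task is optimization, and the structure obtained is an ellipsoid of small trace. This yields a converse algorithm with no loss of accuracy.

Our proof uses the cut-and-paste identity [13], a Fisher information bound for short messages [14], and symmetrization [15]. Hiding a signal in Gaussian noise is a standard device in sparse recovery [16, 17].

**Zeroth-order optimization.** The Hessian trace also controls upper bounds for methods that use function values [18, 19]. Recent lower bounds in that model include [20, 21]. Our characterization holds there as well.

### 1.2 Contributions

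Let $\mathcal A$ be the family of Hessian bounds, and let $L$ be the largest value of $x^\top Ax$ over $x\in\mathcal B$ and $A\in\mathcal A$. Say that a positive definite matrix $\Sigma$ *covers* $\mathcal B$ if $x^\top\Sigma^{-1}x\le1$ on $\mathcal B$. We introduce two effective dimensions:

$$
r=\frac1L\inf_{\Sigma\text{ covers }\mathcal B}\ \max_{A\in\mathcal A}\operatorname{tr}(\Sigma A),
\qquad
D=\inf_{\Sigma\text{ covers }\mathcal B}\ \max_{A\in\mathcal A}\ln\det\Big(I+\frac{\Sigma A}{\epsilon}\Big). \tag{2}
$$

Choosing $\Sigma$ amounts to choosing coordinates in which $\mathcal B$ lies in the Euclidean unit ball. For a Euclidean ball and $\mathcal A=\{A\}$, we recover $r=\operatorname{tr}(A)/\|A\|$.

Our contributions are as follows.

**(A)** At fixed relative accuracy, the optimal communication lies between $\Omega(\sqrt r)$ and $\tilde O(r)$, and CORE attains the upper bound (Theorem 4.1). Neither exponent can be improved (Proposition 4.3).

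**(B)** At every accuracy, it lies between $\tilde\Omega(D^{1/3})$ and $\tilde O(D^2)$ (Theorem 5.1). The upper bound uses a single set of Gaussian vectors drawn in advance.

**(C)** We compute $r$ for smooth functions and for linear models in every normed space (Table 1).

Appendix A extends the results to exact zeroth-order queries.

*Table 1: Bits per machine at fixed $L/\epsilon$, up to logarithmic factors. Here $\Delta$ is the Banach–Mazur distance from $\mathcal B$ to the Euclidean ball.*

| Class | $r$ | Lower bound | Upper bound |
|---|---|---|---|
| Any $\mathcal B$, any $\mathcal A$ | (2) | $\sqrt r$ | $r$ |
| Ellipsoid $\mathcal B$, any $\mathcal A$ | (2) | $r$ | $r$ |
| $\ell_1$ ball, $\mathcal A=\{I\}$ | $d$ | $\sqrt d$ | $\sqrt d$ |
| Smooth in the norm of $\mathcal B$ | $d$ | $\sqrt d$ | $d$ |
| Linear models over $\mathcal B$ | $\Delta^2$ | $\Delta$ | $\Delta^2$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal B_2$ for the Euclidean unit ball, and $\|x\|_A^2=x^\top Ax$. A *body* is an origin-symmetric compact convex set with nonempty interior. A body $\mathcal K$ has a norm $\|\cdot\|_{\mathcal K}$, a dual norm $\|g\|_{\mathcal K}^*=\max_{y\in\mathcal K}\langle g,y\rangle$, and a Gaussian width $w(\mathcal K)=\mathbb E\|Z\|_{\mathcal K}^*$, where $Z\sim N(0,I)$.

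A matrix $S$ covers $\mathcal K$ if and only if $yy^\top\preceq S$ for all $y\in\mathcal K$, or equivalently $(\|h\|_{\mathcal K}^*)^2\le h^\top Sh$ for all $h$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A tilde hides powers of the logarithm $\Lambda$ defined below, and "dimension-free" is meant up to such factors.

## 2 Preliminary

Fix $n\ge2$, a body $\mathcal B\subset\mathbb R^d$, and a nonempty compact convex set $\mathcal A\ne\{0\}$ of positive semidefinite matrices. Let $0<\epsilon\le L$ and $\kappa=L/\epsilon$.

**Assumption 2.1 ($\mathcal A$-Hessian domination).** Each $f_i$ is $C^2$, and there is $A_i\in\mathcal A$ with $0\preceq\nabla^2f_i(x)\preceq A_i$ for all $x$.

The set $\mathcal A$ is public, but the matrices $A_i$ need not be. Their average $A\in\mathcal A$ dominates $\nabla^2f$.

**Assumption 2.2 (Finite range).** Each $f_i$ satisfies $\|\nabla f_i(0)\|_{\mathcal B}^*\le GL$. Unless stated otherwise, the parameter $G$ is at least $10^4n^2d^2$.

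Thus the local gradients may differ widely. Our upper bounds depend on $G$ only through the word length $\Lambda=\ln(dG\kappa)$.

**Definition 2.3 (Protocol).** Machines share unlimited randomness and write bits on a public blackboard, in any number of rounds. Messages are arbitrary measurable functions of what the sender knows. The next speaker and the output $\hat x$ are determined by the blackboard and the shared randomness. The protocol has *cost* $C$ if at most $nC$ bits are written in total.

This model includes a server whose messages to the machines are free.

**Definition 2.4 (Communication complexity).** $\mathrm{CC}$ is the least cost of a protocol that achieves (1) with probability at least $3/4$ on every input satisfying Assumptions 2.1 and 2.2.

**Remark 2.5.** We do not require $\hat x\in\mathcal B$, so our lower bounds also hold for constrained optimization. We also do not promise that $\mathcal B$ contains an unconstrained minimizer, and this matters. Under that promise, compressed sensing minimizes $\frac12\|x-g\|^2$ with $\|g\|_1\le1$ to fixed accuracy from $O(\log d)$ scalars, although $r=d$.

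## 3 From a Protocol to a Covariance: Core Idea

Any protocol for (1) must be able to find a short descent direction for a gradient that is split between two machines. We isolate this task. For a body $\mathcal K\subset\mathbb R^k$, let

$$
\omega(\mathcal K)=\sup\{w(\Phi\mathcal K):\ \Phi\text{ linear},\ \Phi\mathcal K\subset\mathcal B_2\}.
$$

Then $\sqrt{2/\pi}\le\omega(\mathcal K)\le\sqrt k$. For a polytope with $V$ vertices, $\omega(\mathcal K)\le\sqrt{2\ln V}$.

**Definition 3.1 (Direction game).** Let $\mathcal K\subset\mathcal B_2$ be a body. Alice holds $a$ and Bob holds $b$, with $\|a\|_{\mathcal K}^*,\|b\|_{\mathcal K}^*\le60\,\omega(\mathcal K)$. Their transcript and shared randomness must determine a vector $v$ such that, with probability at least $0.73$,

$$
\langle a+b,v\rangle-\tfrac12\|v\|^2\ \ge\ \|a+b\|_{\mathcal K}^*-\tfrac32. \tag{3}
$$

**Lemma 3.2.** Let $U\in\mathbb R^{k\times d}$ have rank $k\ge1$, with $\epsilon U^\top U\preceq A$ for some $A\in\mathcal A$. Then the direction game on $\mathcal K=U\mathcal B\cap\mathcal B_2$ can be won with at most $200\,\mathrm{CC}$ bits.

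**Lemma 3.3.** Suppose the direction game on $\mathcal K$ can be won with $s$ bits. Then $w(\mathcal K)\le4\sqrt{s+8}$, and $\mathcal K$ is covered by a matrix $S$ with $\operatorname{tr}S\le4800\,s(s+8)$. In particular, $s\ge1$.

**Remark 3.4.** The idea of Lemma 3.3 is to add Gaussian noise of variance about $1/s$ per coordinate to both inputs. An $s$-bit output cannot exploit this noise, so the players must still detect any signal $h$ of dual norm $4$. Cut-and-paste then shows that the transcript also detects moving $h$ from Bob to Alice, even though this move leaves the sum unchanged.

The Fisher information for such moves is therefore large in every direction that matters. Yet its trace is only $O(s^2)$, because the transcript has $s$ bits and the noise has variance about $1/s$. This matrix supplies the covariance.

## 4 CORE at Fixed Accuracy and on Linear Models

Algorithm 1 runs CORE with a covariance $\Sigma$ that is nearly optimal for $r$, chosen as in Lemma C.2. It averages the reconstructed directions with Frank–Wolfe weights [22].

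> **Algorithm 1: CORE with covariance $\Sigma$**
>
> Set $x^0=0$, $N=\lceil2^{14}r\kappa\rceil$ and $m=\lceil7\ln(20N)\rceil$. For $t=0,\dots,N-1$:
>
> 1. Draw common vectors $\xi_1,\dots,\xi_m\sim N(0,\Sigma)$.
> 2. Machine $i$ sends each $\langle\nabla f_i(x^t),\xi_j\rangle$ to accuracy $\epsilon/16$. Let $\tilde p_j$ be the average over machines.
> 3. Set $v^t=-\frac4m\sum_j\operatorname{sign}(\tilde p_j)\xi_j$ and $x^{t+1}=\frac t{t+2}x^t+\frac2{t+2}v^t$.
>
> Return $x^N$.

**Theorem 4.1.** For every $\mathcal B$, $\mathcal A$ and $\epsilon\le L$,

$$
\Omega(\sqrt r)\ \le\ \mathrm{CC}\ \le\ O\big(r\kappa\ln(2r\kappa)\,\Lambda\big),
$$

and Algorithm 1 attains the upper bound. If $n=2$ and $\mathcal B$ is a polytope with $V$ vertices, the lower bound holds as soon as $G\ge170\sqrt{\ln V}/\kappa$.

**Remark 4.2.** Suppose any protocol solves the class with cost $C$, even at the coarse accuracy $\epsilon=L$. Then CORE solves it at every accuracy with cost $\tilde O(C^2L/\epsilon)$. The last sentence of the theorem shows that large local gradients are not always needed: for two machines and $\kappa\ge\sqrt{\ln V}$, a constant $G$ suffices.

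The square cannot be removed, since both ends of the range occur.

**Proposition 4.3.**

(a) If $\mathcal B$ is an ellipsoid, then $\mathrm{CC}=\Omega(r)$ for every $\mathcal A$.

(b) Let $\mathcal A=\{I\}$, and let $\mathcal B\subset\mathcal B_2$ contain the coordinate vectors. Then $r=d$ and $\mathrm{CC}=\tilde O(\kappa\,w(\mathcal B)\sqrt d)$. For the $\ell_1$ ball this is $\tilde O(\kappa\sqrt r)$.

We next consider two standard classes. The first is the usual setting of mirror descent and of steepest descent in a norm.

**Corollary 4.4.** Let $\mathcal A=\{A\succeq0:x^\top Ax\le L\|x\|_{\mathcal B}^2\text{ for all }x\}$. Then $r=d$. Hence, in every $d$-dimensional normed space, $L$-smooth convex optimization needs $\Omega(\sqrt d)$ bits per machine.

The second is the class of linear models,

$$
f_i(x)=\sum_j\lambda_{ij}\,\sigma_{ij}(\beta_{ij}^\top x),\qquad\|\beta_{ij}\|_{\mathcal B}^*\le1,\quad0\le\sigma_{ij}''\le1, \tag{4}
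$$

where $(\lambda_{ij})_j$ is a probability vector. Let $\Delta$ be the least number such that $\mathcal B\subset\mathcal E\subset\Delta\mathcal B$ for some centered ellipsoid $\mathcal E$.

**Corollary 4.5.** For linear models (4) satisfying Assumption 2.2 with $L=1$, the optimal cost lies between $\Omega(\Delta)$ and $\tilde O(\Delta^2/\epsilon)$. The lower bound already holds for weighted least squares in which all machines have the same features.

**Remark 4.6.** The dimension-free guarantee for Euclidean linear models therefore extends to nearly Euclidean norms and no further. For the $\ell_p$ ball, $\Delta=d^{|1/2-1/p|}$, so every fixed $p\ne2$ requires communication polynomial in $d$.

## 5 CORE at Every Accuracy

For small $\epsilon$, the trace overcharges large eigenvalues. The quantity $D$ charges them only logarithmically, and satisfies $\ln(1+\kappa)\le D\le r\kappa$. We now take $\Sigma$ nearly optimal for $D$ and draw the Gaussian vectors only once.

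> **Algorithm 2: CORE with fixed directions**
>
> 1. Draw $m=\lceil200D\rceil$ common vectors from $N(0,\Sigma)$, forming the columns of $\Xi$.
> 2. Minimize $u\mapsto f(\Xi u)$ over the unit ball of $\mathbb R^m$ by the center-of-gravity method. At a query $u$, machine $i$ sends rounded values of $\Xi^\top\nabla f_i(\Xi u)$ and $f_i(\Xi u)-f_i(0)$.
> 3. Return $\Xi u$ for the query with the smallest reported average value.

**Theorem 5.1.** For every $\mathcal B$, $\mathcal A$ and $\epsilon\le L$,

$$
\Omega\Big(\min\Big\{D^{1/3},\ \frac D{\ln2\kappa}\Big\}\Big)\ \le\ \mathrm{CC}\ \le\ O(D^2\Lambda^2),
$$

and Algorithm 2 attains the upper bound.

**Remark 5.2.** Suppose a class admits a protocol of cost $C$. Then there is one Gaussian distribution such that, for each objective in the class, the span of $O(C^3+C\ln\kappa)$ samples contains a solution with probability at least $3/4$. So whenever communication can be small, the model can be trained in a small random subspace chosen before seeing the data.

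## 6 Conclusion

For smooth convex classes defined by a norm ball and a convex family of Hessian bounds, Gaussian projections are universal up to a polynomial. At fixed accuracy, no protocol improves on them by more than a square, up to logarithms, and this is sharp. The characterization is polynomial rather than exact, and we do not claim that the exponents in Theorem 5.1 are optimal. It remains open to characterize the classes that are easy when the minimizer is promised to lie in $\mathcal B$, or when $G$ is constant and $\mathcal B$ is a general body.

## Appendix A: Zeroth-Order Optimization

The same parameters govern a single machine that sees $f$ through real numbers of unlimited precision.

**Theorem A.1.** Suppose a randomized algorithm makes $q\ge1$ adaptive queries, each for an exact value or directional derivative. Suppose it achieves (1) with probability at least $3/4$ for every function $f$ satisfying Assumptions 2.1 and 2.2. Then $r=O(q^2)$ and $D=O(q^3+q\ln\kappa)$. Conversely, $\tilde O(\min\{r\kappa,D^2\})$ function values suffice.

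## Appendix B: Deferred Proofs in Section 3

**Proof of Lemma 3.2.** For $g_1,\dots,g_n\in\mathbb R^k$, define

$$
f_l(x)=\epsilon\Big(\tfrac12\|Ux\|^2-n\langle g_l,Ux\rangle\Big). \tag{5}
$$

These functions satisfy Assumption 2.1. Suppose $\sum_lg_l=a+b$ and $\hat x$ satisfies (1). Compare $v=U\hat x$ with a point of $\mathcal K$ attaining $\|a+b\|_{\mathcal K}^*$. Since that point has Euclidean norm at most one, we obtain (3).

Put $R=60\,\omega(\mathcal K)$. The players publicly choose a uniform pair $i\ne j$ and an independent uniform point of

$$
\mathcal M=\Big\{(\mu_1,\dots,\mu_n):\ \sum_l\mu_l=0,\ \ \|\mu_l\|_{\mathcal K}^*\le100nkR\Big\}.
$$

Alice plays machine $i$ with $g_i=\mu_i+a$. Bob plays machine $j$ with $g_j=\mu_j+b$. Every other machine has the public input $g_l=\mu_l$, so only the bits of machines $i$ and $j$ need to be sent.

We have $\|Ux\|^2\le\kappa$ on $\mathcal B$, so $U\mathcal B\subset\sqrt\kappa\,\mathcal K$. Therefore

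$$
\|\nabla f_l(0)\|_{\mathcal B}^*\le\epsilon n\sqrt\kappa\cdot101nkR\le10^4n^2d^2L,
$$

and Assumption 2.2 holds.

To count bits, consider instead the inputs $g_l'=\mu_l+(a+b)/n$. They are independent of $(i,j)$. On these inputs, machines $i$ and $j$ write at most $2\,\mathrm{CC}$ bits in expectation, and more than $200\,\mathrm{CC}$ bits with probability at most $0.01$.

For fixed $(i,j)$, the shift $\tau=(g_l-g_l')_l$ is a fixed element of $\mathcal M/(100nk)$. Hence $\mathcal M\cap(\mathcal M+\tau)$ contains $(1-\frac1{100nk})\mathcal M$. Since $\dim\mathcal M\le nk$, the two input laws are within total variation distance $0.01$. Stopping the simulation before it exceeds $200\,\mathrm{CC}$ bits thus leaves success probability at least $0.73$. ∎

**Proof of Lemma 3.3.** Write $\|\cdot\|^*=\|\cdot\|_{\mathcal K}^*$ and $\omega=\omega(\mathcal K)$. Extend the strategy to all inputs by letting each player replace an illegal input with zero.

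Set $\eta^2=1/(2(s+8))$. Let $z_1,z_2$ be independent $N(0,\frac{\eta^2}2I)$ vectors, and let $z=z_1+z_2$. Denote by $P_{u,u'}$ the joint law of the shared randomness and the transcript on the inputs

$$
a=u+z_1,\qquad b=-u'+z_2.
$$

*Step 1: the output follows the signal.* Suppose $\|u\|^*,\|u'\|^*\le22\omega$, and put $h=u-u'$. Since $\eta\le1/4$, we have $\mathbb E(\|z_1\|^*+\|z_2\|^*)\le0.36\,\omega$. By Markov's inequality, both inputs are legal with probability at least $0.99$.

For fixed shared randomness there are at most $2^s$ possible outputs. A union bound shows that all of them satisfy $\langle z,v\rangle\le\|v\|$, except with probability $2^se^{-1/(2\eta^2)}\le e^{-8}$. In that case $\langle z,v\rangle-\frac12\|v\|^2\le\frac12$. Together with (3), this gives, with probability at least $0.71$,

$$
\langle h,v\rangle\ge\|h+z\|^*-2. \tag{6}
$$

Taking $h=0$ shows that the median of $\|Z\|^*$ is at most $2/\eta$. The function $\|\cdot\|^*$ is $1$-Lipschitz, so its Gaussian variance is at most one. Hence

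$$
w(\mathcal K)\le2/\eta+1\le4\sqrt{s+8}.
$$

Now let $\|h\|^*=4$, and choose $y\in\mathcal K$ with $\langle h,y\rangle=4$. Except with probability $e^{-8}$, we have $\langle z,y\rangle\ge-1$, and so $\|h+z\|^*\ge3$. By (6), the event $\langle h,v\rangle>0$ has probability at least $0.7$ under $P_{u,u'}$. The same argument for $-h$ shows that it has probability at most $0.3$ under $P_{u',u}$. Thus

$$
\mathrm{TV}(P_{u,u'},P_{u',u})\ge0.4. \tag{7}
$$

*Step 2: cut and paste.* Fix the shared randomness. The inputs leading to a transcript $\pi$ form a rectangle, and $z_1,z_2$ are independent. Hence $P_{u,u'}(\pi)=\alpha_\pi(u)\beta_\pi(u')$ for some functions $\alpha_\pi,\beta_\pi$, and

$$
P_{u,u}(\pi)\,P_{u',u'}(\pi)=P_{u,u'}(\pi)\,P_{u',u}(\pi).
$$

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at least $\mathrm{TV}(P,Q)^2$. Whenever (7) holds, the identity gives

$$
H^2(P_{u,u},P_{u',u'})=H^2(P_{u,u'},P_{u',u})\ge0.16. \tag{8}
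$$

*Step 3: the Fisher information has small trace.* For fixed shared randomness, write $\rho_\pi(u)=P_{u,u}(\pi)$. This function is smooth. It is either positive everywhere or identically zero, and we discard transcripts of the second kind. Define

$$
J(u)=\mathbb E\sum_\pi\frac{\nabla\rho_\pi(u)\,\nabla\rho_\pi(u)^\top}{\rho_\pi(u)},
$$

where the expectation is over the shared randomness. Differentiating the Gaussian densities gives

$$
\nabla\ln\rho_\pi=2\eta^{-2}\,\mathbb E[z_1-z_2\mid\pi].
$$

For a standard Gaussian vector $Z$ and an event $E$, put $\theta=\mathbb E[Z\mid E]$. Jensen's inequality gives $e^{\|\theta\|^2}\le e^{\|\theta\|^2/2}/\mathbb P(E)$, so $\|\theta\|^2\le2\ln(1/\mathbb P(E))$. Applying this to $Z=(z_1-z_2)/\eta$ yields

$$
\|\nabla\ln\rho_\pi\|^2\le8\eta^{-2}\ln(1/\rho_\pi).
$$

The transcript has entropy at most $s\ln2$. Therefore, for every $u$,

$$
\operatorname{tr}J(u)\le12\,s(s+8). \tag{9}
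$$

Integrating $\nabla\sqrt{\rho_\pi}$ along a segment and using Cauchy–Schwarz also gives

$$
H^2(P_{u,u},P_{u+h,u+h})\le\frac14\int_0^1h^\top J(u+th)\,h\,dt. \tag{10}
$$

*Step 4: averaging.* Let $S$ be a cover of $\mathcal K$ of minimum trace. It exists by compactness and is positive definite because $\mathcal K$ is a body. Let $\varphi$ be the density of $N(0,16S^{-1})$, and put $\bar J=\int J(u)\varphi(u)\,du$.

Consider any $h$ with $\|h\|^*=4$ and $h^\top Sh\le32$, and set

$$
\mathcal U=\{u:\ \|u\|^*\le16\omega,\ \ u^\top Sh\le0\}.
$$

Since $S^{-1/2}\mathcal K\subset\mathcal B_2$, the mean of $\|u\|^*$ under $\varphi$ is at most $4\omega$. By Markov's inequality and symmetry, $\mathcal U$ has probability at least $3/8$.

For $u\in\mathcal U$, both $u$ and $u+h$ have dual norm at most $22\omega$, so (8) applies to them. For $t\in[0,1]$ we also have

$$
\frac{\varphi(u)}{\varphi(u+th)}=\exp\Big(\frac{2t\,u^\top Sh+t^2h^\top Sh}{32}\Big)\le e.
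$$

Integrating (8) and (10) over $\mathcal U$ gives $\frac38\cdot0.16\le\frac e4h^\top\bar Jh$. Hence $16\le200\,h^\top\bar Jh$.

By homogeneity, every $h$ therefore satisfies at least one of

$$
(\|h\|^*)^2\le\tfrac12h^\top Sh,\qquad(\|h\|^*)^2\le200\,h^\top\bar Jh.
$$

So $\frac12S+200\bar J$ covers $\mathcal K$. Minimality of $S$ gives $\operatorname{tr}S\le400\operatorname{tr}\bar J$, and (9) finishes the proof. ∎

## Appendix C: Deferred Proofs in Section 4

We start with three lemmas. The first reduces the family $\mathcal A$ to a single worst matrix.

**Lemma C.1.** There are nonzero matrices $A_r,A_D\in\mathcal A$ with the following properties, for any $U$ of full row rank and any cover $S$ of $U\mathcal B$.

(a) If $LU^\top U=A_r$, then $r\le\operatorname{tr}S$.

(b) If $\epsilon U^\top U=A_D$, then $D\le\ln\det(I+S)$.

Moreover, $1\le r\le d$.

*Proof.* The inverses $W=\Sigma^{-1}$ of covers of $\mathcal B$ form a convex set. The function $\operatorname{tr}(W^{-1}A)$ is convex in $W$ and linear in $A$.

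The function $\ln\det(W+A/\epsilon)-\ln\det W$ is concave in $A$. It is also convex in $W$, as in [24]. Indeed, with $Y=W+A/\epsilon$, its second derivative in a symmetric direction $X$ is

$$
\operatorname{tr}(W^{-1}XW^{-1}X)-\operatorname{tr}(Y^{-1}XY^{-1}X),
$$

which is nonnegative because $0\preceq Y^{-1}\preceq W^{-1}$.

Sion's theorem [23] exchanges infimum and maximum for a continuous convex-concave function when the maximization domain is compact. Let $A_r$ and $A_D$ be the resulting maximizers. Every cover satisfies $\Sigma\succeq xx^\top$ for $x\in\mathcal B$. Hence $r\ge1$ and $D\ge\ln(1+\kappa)$, and both maximizers are nonzero.

Fix a cover $\Sigma_0$ of $\mathcal B$. For $0<t<1$, the matrix

$$
\Sigma_t=\big((1-t)U^\top S^{-1}U+t\Sigma_0^{-1}\big)^{-1}
$$

covers $\mathcal B$. Taking Schur complements gives $U\Sigma_tU^\top\preceq S/(1-t)$. Letting $t\to0$ proves (a) and (b). Taking $S=I$ in (a) gives $r\le d$. ∎

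**Lemma C.2.** For either infimum in (2), some cover $\Sigma$ is within a factor $4$ of optimal and satisfies $\Sigma^{1/2}\mathcal B_2\subset\sqrt{2d}\,\mathcal B$.

*Proof.* Let $\Sigma_1$ be within a factor $2$ of optimal. John's theorem gives a cover $\Sigma_2$ with $\Sigma_2^{1/2}\mathcal B_2\subset\sqrt d\,\mathcal B$. Take $\Sigma^{-1}=\frac12(\Sigma_1^{-1}+\Sigma_2^{-1})$. Then $\Sigma$ is a cover, $\Sigma\preceq2\Sigma_1$ and $\Sigma\preceq2\Sigma_2$. Doubling a covariance at most doubles either objective. ∎

**Coordinates and rounding.** In the upper bounds we change variables so that $\Sigma=I$. Then $\mathcal B\subset\mathcal B_2\subset\sqrt{2d}\,\mathcal B$. Let $x^*$ minimize $f$ over $\mathcal B$, and let $A\in\mathcal A$ dominate $\nabla^2f$.

Each algorithm draws $\operatorname{poly}(d\kappa)$ Gaussian vectors. With probability at least $0.95$, the sum of their squared norms is at most $20$ times its mean. Call this event $E_0$. On $E_0$, all directions and iterates have $\mathcal B$-norm at most $\operatorname{poly}(d\kappa)$. The assumptions give

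$$
|\langle\nabla f_i(x),\xi\rangle|\le L\,(G+\|x\|_{\mathcal B})\,\|\xi\|_{\mathcal B}.
$$

Thus, on $E_0$, every transmitted scalar has size at most $GL\operatorname{poly}(d\kappa)$. It can be sent to accuracy $\epsilon/\operatorname{poly}(d\kappa)$ with $O(\Lambda)$ bits. Scalars outside this range are clipped.

**Lemma C.3.** Let $x^0=0$ and $x^{t+1}=\frac t{t+2}x^t+\frac2{t+2}v^t$, where $\mathbb E\|v^t\|_A^2\le Q$ for all $t$. Suppose that, with probability at least $0.9$,

$$
\langle\nabla f(x^t),v^t-x^*\rangle\le\epsilon/2\quad\text{for all }t<N. \tag{11}
$$

If $N\ge160Q/\epsilon$, then $x^N$ satisfies (1) with probability at least $0.8$.

*Proof.* Put $e_t=f(x^t)-f(x^*)$. Under (11), convexity and Hessian domination give

$$
(t+1)(t+2)\,e_{t+1}\le t(t+1)\,e_t+(t+1)\epsilon+2\|v^t-x^t\|_A^2.
$$

Summing over $t$ yields

$$
e_N\le\frac\epsilon2+\frac2{N(N+1)}\sum_{t<N}\|v^t-x^t\|_A^2.
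$$

For $t\ge1$, the point $x^t$ is a fixed convex combination of earlier directions, so $\mathbb E\|x^t\|_A^2\le Q$. The last term therefore has mean at most $8Q/N\le\epsilon/20$. It exceeds $\epsilon/2$ with probability at most $0.1$. ∎

**Proof of Theorem 4.1.** *Lower bound.* Write $A_r=LU^\top U$ with $U$ of full row rank. Then $\epsilon U^\top U\preceq A_r$ and $U\mathcal B\subset\mathcal B_2$, so Lemma 3.2 applies with $\mathcal K=U\mathcal B$. Lemmas 3.3 and C.1 give

$$
r\le4800\,s(s+8)\qquad\text{for some }1\le s\le200\,\mathrm{CC}.
$$

Hence $\mathrm{CC}=\Omega(\sqrt r)$.

For $n=2$, use (5) directly with $g_1=a$ and $g_2=b$. This wins the game with $2\,\mathrm{CC}$ bits. If $\mathcal B$ has $V$ vertices, then

$$
\|\nabla f_l(0)\|_{\mathcal B}^*\le120\,\epsilon\,\omega(\mathcal K)\le170\,\epsilon\sqrt{\ln V},
$$

so the stated value of $G$ suffices.

*Upper bound.* Whatever the signs in Algorithm 1 are, $\|v^t\|_A^2\le\frac{16}m\sum_j\|\xi_j\|_A^2$. Since $\operatorname{tr}A\le4rL$, we may take $Q=64rL$.

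Condition on $x^t$, and put $g=\nabla f(x^t)$ and $p_j=\langle g,\xi_j\rangle$. Each $|p_j|$ has mean $\sqrt{2/\pi}\,\|g\|$. Gaussian concentration gives $\frac1m\sum_j|p_j|\ge\|g\|/4$, except with probability $e^{-m/7}\le1/(20N)$.

On $E_0$ we also have $\operatorname{sign}(\tilde p_j)p_j\ge|p_j|-\epsilon/8$. Since $\|x^*\|\le1$, these bounds give

$$
\langle g,v^t\rangle\le-\|g\|+\epsilon/2\le\langle g,x^*\rangle+\epsilon/2.
$$

A union bound gives (11) with probability at least $0.9$, so Lemma C.3 applies. Each machine sends $Nm$ scalars of $O(\Lambda)$ bits. ∎

**Proof of Proposition 4.3.** (a) After a change of variables, $\mathcal B=\mathcal B_2$. Take $U$ and $\mathcal K=U\mathcal B_2$ as in the preceding lower bound. The matrix $UU^\top$ covers $\mathcal K$, so $r\le\|U\|_F^2$. By Jensen's inequality,

$$
w(\mathcal K)=\mathbb E\|U^\top Z\|\ge\sqrt{2/\pi}\,\|U\|_F.
$$

The width bound in Lemma 3.3 now gives $\mathrm{CC}=\Omega(r)$.

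(b) Here $L=1$. Every cover has diagonal entries at least one, and $I$ is a cover, so $r=d$. Write $w=w(\mathcal B)$.

We use the iteration of Lemma C.3 with a different reconstruction. At each step, draw a standard Gaussian matrix $\Xi\in\mathbb R^{d\times m}$, where $m=\lceil c\,w\sqrt d\ln(2N)\rceil$ for a large constant $c$. Put $g=\nabla f(x^t)$ and $p=\Xi^\top g$. The machines communicate an estimate $\tilde p$ with $\|\tilde p-p\|\le\delta$ on $E_0$. Set $v^t=v'+v''$, where

$$
v'\in\arg\min_{x\in\mathcal B}\langle\Xi\tilde p,x\rangle,\qquad v''=-\frac{\Xi\tilde p}{\sqrt d\,\|\tilde p\|},
$$

and $v''=0$ if $\tilde p=0$.

Inequality (11) is trivial when $g=0$. Otherwise, splitting $\Xi$ along $g$ and $g^\perp$ gives

$$
\Xi p=\chi g+\|p\|\zeta,
$$

where $\chi\sim\chi_m^2$ and $\zeta$ is standard Gaussian on $g^\perp$. We have $\mathbb E\|\zeta\|_{\mathcal B}^*\le w$. By concentration, except with probability $1/(20N)$,

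$$
\chi\ge m/2\ge\max\{1,\ 2\sqrt d\,\|\zeta\|_{\mathcal B}^*\}.
$$

On this event and $E_0$, the inequality $\langle\Xi\tilde p,v'-x^*\rangle\le0$ and the definition of $v''$ give

$$
\langle g,v'-x^*\rangle\le\frac{\|p\|}{\sqrt d}+2\delta\|\Xi\|,\qquad\langle g,v''\rangle\le-\frac{\|p\|-2\delta}{\sqrt d}.
$$

Adding them proves (11) for $\delta=\epsilon/\operatorname{poly}(d\kappa)$.

Finally, $\|v^t\|\le1+\|\Xi\|/\sqrt d$, and $\mathbb E\|\Xi\|^2=O(d+m)=O(d\ln2N)$. So $Q=O(\ln2N)$, and $N=O(\kappa\ln2\kappa)$ steps suffice. For the $\ell_1$ ball, $w\le\sqrt{2\ln2d}$. ∎

**Proof of Corollary 4.4.** If $\Sigma$ covers $\mathcal B$, then $A=L\Sigma^{-1}$ belongs to $\mathcal A$ and $\operatorname{tr}(\Sigma A)=Ld$. Thus $r\ge d$, and Lemma C.1 gives equality. Apply Theorem 4.1. ∎

**Proof of Corollary 4.5.** The models (4) satisfy Assumption 2.1 with

$$
\mathcal A=\operatorname{conv}\{\beta\beta^\top:\|\beta\|_{\mathcal B}^*\le1\},\qquad L=1.
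$$

We have $\max_{\mathcal A}\operatorname{tr}(\Sigma A)\le t^2$ exactly when $\Sigma^{1/2}\mathcal B_2\subset t\mathcal B$. Therefore $r=\Delta^2$.

It remains to check that the hard instances of Theorem 4.1 are linear models. Write $A_r=\sum_j\lambda_j\beta_j\beta_j^\top$ as a finite convex combination with positive weights. The functions (5) have Hessian $\epsilon A_r$, and their linear terms lie in the span of the $\beta_j$. Up to constants, they equal $\frac\epsilon2\sum_j\lambda_j(\beta_j^\top x-y_{lj})^2$ for suitable labels $y_{lj}$. ∎

## Appendix D: Deferred Proofs in Section 5

We use three classical results.

- **Gordon [25].** For a nonempty closed subset $\mathcal T$ of the unit sphere and a standard Gaussian matrix $\Gamma$ with $\ell$ rows, $\mathbb E\min_{y\in\mathcal T}\|\Gamma y\|\ge\sqrt{\ell-1}-w(\mathcal T)$.
- **Kadec–Snobar [26].** Every $\ell$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt\ell$.
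- **Grünbaum [28].** A halfspace whose boundary passes through the centroid of a convex set of positive finite volume contains at most a fraction $1-1/e$ of its volume.

**Proof of Theorem 5.1.** *Lower bound.* Write $A_D=\epsilon U^\top U$ with $U$ of full row rank. Put $\mathcal K'=U\mathcal B$ and $\mathcal K=\mathcal K'\cap\mathcal B_2$. By Lemmas 3.2 and 3.3, for some $1\le s\le200\,\mathrm{CC}$, we have $w(\mathcal K)^2=O(s)$, and $\mathcal K$ has a cover $S$ with $\operatorname{tr}S=O(s^2)$. We extend this cover to $\mathcal K'$.

Apply Gordon's inequality to the set of unit vectors in $\mathcal K'$, whose width is at most $w(\mathcal K)$. It gives a subspace $F=\ker\Gamma$ of codimension $\ell=O(s)$ that contains none of them. If there are no such vectors, take $F$ to be the whole space. By convexity, $\mathcal K'\cap F\subset\mathcal K$.

Apply Kadec–Snobar to $F^\perp$ in the dual norm of $\mathcal K'$, and take the transpose. This gives a projection $P$ of rank $\ell$ with kernel $F$ and $P\mathcal K'\subset\sqrt\ell\,\mathcal K'$. For $y\in\mathcal K'$, it follows that

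$$
y-Py\in(1+\sqrt\ell)\,\mathcal K,\qquad\|Py\|^2\le\ell\kappa.
$$

Let $\Pi$ be the orthogonal projection onto the range of $P$. Then

$$
S'=2(1+\sqrt\ell)^2S+2\ell\kappa\,\Pi
$$

covers $\mathcal K'$. For $X,Y\succeq0$, we have $\ln\det(I+X+Y)\le\operatorname{tr}X+\ln\det(I+Y)$. Lemma C.1 therefore gives

$$
D\le2(1+\sqrt\ell)^2\operatorname{tr}S+\ell\ln(1+2\ell\kappa)=O(s^3+s\ln\kappa).
$$

This proves the lower bound.

*Upper bound.* We work in the coordinates $\Sigma=I$. We first show that the random subspace contains a good point, by a pseudoinverse argument of the kind used in [27].

Let $A_0$ maximize $\ln\det(I+A'/\epsilon)$ over $A'\in\mathcal A$. The maximum is at most $4D$. Put $M=(I+A_0/\epsilon)^{-1}$. First-order optimality and the inequality $t/(1+t)\le\ln(1+t)$ give

$$
\operatorname{tr}(MA)\le\operatorname{tr}(MA_0)\le4D\epsilon.
$$

Let $F'$ be spanned by $x^*$, $\nabla f(x^*)$, and the eigenvectors of $A_0$ with eigenvalue above $\epsilon$. Its dimension $k$ is at most $6D+2$. The orthogonal projection $\Pi'$ onto its complement satisfies $\Pi'\preceq2M$, so $\operatorname{tr}(\Pi'A)\le8D\epsilon$.

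Let $\Gamma$ be the $k\times m$ matrix of coordinates of the columns of $\Xi$ in an orthonormal basis of $F'$. Let $u^*$ be the minimum-norm solution of $\Gamma u=x^*$ in that basis. The inverse Wishart identity $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(m-k-1)$ and the bound $D\ge\ln2$ give

$$
\mathbb E\|u^*\|^2\le\frac1{m-k-1}\le\frac1{160D}\le0.01.
$$

We have $\Xi u^*=x^*+\Pi'\Xi u^*$. Given $\Gamma$, the last term has law $N(0,\|u^*\|^2\Pi')$. It is orthogonal to $\nabla f(x^*)$, so

$$
f(\Xi u^*)-f(x^*)\le\tfrac12\|\Pi'\Xi u^*\|_A^2.
$$

The right side has mean at most $\epsilon/40$. Hence, with probability at least $0.89$, the event $E_0$ holds, $\|u^*\|\le1$, and $f(\Xi u^*)\le f(x^*)+\epsilon/2$.

It remains to minimize $\phi(u)=f(\Xi u)$ over the unit ball. On $E_0$, its oscillation there is at most a known bound $H=GL\operatorname{poly}(d\kappa)$, which we take to be at least $\epsilon$. At the centroid $u_t$ of the current set, the machines obtain a gradient estimate $\tilde g_t$ and a value estimate, each with error at most $\delta=\epsilon/16$. If $\tilde g_t=0$, then $u_t$ is $2\delta$-optimal and they stop. Otherwise they keep the halfspace $\langle\tilde g_t,u-u_t\rangle\le0$.

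Put $\theta=\epsilon/(4H)$. By Grünbaum's theorem, within $O(m\ln(1/\theta))=O(m\Lambda)$ steps some point $u'$ of $(1-\theta)u^*+\theta\mathcal B_2$ is removed. At that step,

$$
\phi(u_t)\le\phi(u')+2\delta\le\phi(u^*)+\epsilon/4+2\delta.
$$

Selecting by reported values loses at most another $2\delta$, so the output satisfies (1). Each machine sends $O(m^2\Lambda)$ scalars of $O(\Lambda)$ bits. ∎

## Appendix E: Deferred Proofs in Appendix A

**Proof of Theorem A.1.** Algorithms 1 and 2 use only approximate values and directional derivatives. A finite difference with step $t$ in direction $\xi$ has error at most $tL\|\xi\|_{\mathcal B}^2/2$. Taking $t$ small proves the upper bound.

For the lower bounds, take $U$ and $\mathcal K\subset\mathbb R^k$ as in Lemma 3.2. It suffices to show that $w(\mathcal K)^2=O(q)$ and that $\mathcal K$ has a cover of trace $O(q^2)$. The proofs of Theorems 4.1 and 5.1 then apply unchanged.

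Consider $f(x)=\epsilon(\frac12\|Ux\|^2-\langle g,Ux\rangle)$. Each query reveals one linear measurement of $g$. Add a final measurement along $v=U\hat x$. By orthogonalizing and padding, we may assume there are exactly $s=\min\{q+1,k\}$ orthonormal measurement vectors $\theta_j$, whose span contains $v$.

Let $g=h+z$, where $\|h\|_{\mathcal K}^*\le4$, $z\sim N(0,\eta^2I)$ and $\eta^2=1/(100s)$. This input is legal with probability at least $0.99$. The variables $\langle\theta_j,z\rangle$ are independent $N(0,\eta^2)$. By Markov's inequality, $\langle z,v\rangle\le\|v\|$ with probability at least $0.99$. So (6) holds with probability at least $0.73$. Taking $h=0$ gives $w(\mathcal K)\le2/\eta+1=O(\sqrt q)$.

Let $P_h$ be the joint law of the algorithm's randomness and the answers. As in (7), $\mathrm{TV}(P_h,P_{-h})\ge0.4$ whenever $\|h\|_{\mathcal K}^*=4$. The chain rule gives

$$
\mathrm{KL}(P_0\,\|\,P_{\pm h})=\tfrac12h^\top Jh,\qquad J=\eta^{-2}\,\mathbb E_0\sum_j\theta_j\theta_j^\top.
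$$

By Pinsker's inequality and the triangle inequality, $h^\top Jh\ge0.16$. Thus $100J$ covers $\mathcal K$, and its trace is $10^4s^2=O(q^2)$. ∎
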